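# A 3/4 Bound for Batch Active Learning and Survey Problems on Gaussian Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian random field (GRF) describes the labels on a weighted graph by a Gaussian distribution whose precision matrix is a Laplacian. Batch active learning asks for a set of queries, within a budget, that reduces the predictive variance as much as possible. Ma, Garnett and Schneider proved that this reduction is submodular and obtained the approximation ratio $1-1/e\approx0.632$. We give a deterministic polynomial-time algorithm with ratio $3/4$. It covers V-optimality and the survey criterion, on every graph, with any test set and any node costs. We also show that $1-1/e$ is not the true ratio of greedy selection. With unit costs, its worst-case ratio lies between $0.651$ and $\sin^2 1\approx0.708$.

## 1 Introduction

When instances are linked by a similarity graph and labels are expensive, a learner must decide which nodes to send to an expert. GRFs are a standard model for this task [3]. The covariance of the unlabeled nodes does not depend on the answers, so a whole batch can be planned in advance. V-optimality [4] scores a batch by the trace of this covariance. The survey criterion, also called $\Sigma$-optimality [1, 2], uses the sum of its entries.

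Ma, Garnett and Schneider [1, Theorem 1 and §4] proved that the reduction in either risk is monotone and submodular. With unit costs, greedy selection therefore attains $1-1/e$ of the optimal reduction [5]. Partial enumeration gives the same ratio for arbitrary costs [6]. Related submodularity theorems appear in [8, 9, 10, 11], and [9] shows that exact optimization is NP-hard.

Later work has made greedy selection faster [12, 13] and has determined which signed precision graphs keep submodularity [14, 15]. To our knowledge, the best worst-case ratio has remained $1-1/e$. Curvature bounds [16] improve on it only by an amount that depends on the instance. Submodularity alone cannot give more, because $1-1/e$ is optimal for maximum coverage unless P = NP [7].

Another line of work draws the batch from a determinantal point process (DPP). The process used below is the root set of a random spanning forest [17]. Its expected conditional covariance has a known closed form [18], and related processes are used in Bayesian design [19]. These analyses compare the error with a spectral or convex benchmark, and [13] compares greedy selection with the DPP.

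In this paper we raise the ratio to $3/4$. The proof has two new steps. The first is an inequality that bounds the value of every batch by $4/3$ times the expected value of a DPP, plus a term linear in the marginals. The second is a rounding procedure for this DPP that never lowers its expected value and keeps its expected cost within the budget. We also give new lower and upper bounds for greedy selection.

Several tools are borrowed. Fitting a determinantal distribution to given marginals follows [20]. The rounding and the partial enumeration are modeled on pipage rounding [21] and on [6]. Lemma 2 is in the spirit of perspective relaxations [22, 10], and Lemma 6 is the standard projected gradient argument [23].

## 2 Gaussian Random Fields and Budgeted Subset Selection

### 2.1 The model

Let $V$ be a set of $N$ nodes. The labels are Gaussian with precision matrix $L$ and covariance $\Sigma=L^{-1}$. For a matrix $M$, we write $M_{v*}$ and $M_{*v}$ for a row and a column, and $M_U$ for a principal submatrix. The inequality $M\ge0$ is entrywise, while $M\succeq0$ means positive semidefinite.

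After the nodes of $S$ are queried, the covariance is $(L_{V\setminus S})^{-1}$. Let $\Sigma^S$ be this matrix padded with zeros to size $N\times N$. Block inversion gives, for $v\notin S$,
$$
\Sigma^S=\Sigma-\Sigma_{*S}(\Sigma_S)^{-1}\Sigma_{S*},\qquad
\Sigma^{S\cup\{v\}}=\Sigma^S-\frac{\Sigma^S_{*v}\Sigma^S_{v*}}{\Sigma^S_{vv}}. \tag{1}
$$

### 2.2 Risks for classification and survey

For a matrix $B$ with $N$ rows, define the risk and the risk reduction by
$$
R(S)=\operatorname{tr}(B^T\Sigma^SB),\qquad F(S)=R(\emptyset)-R(S).
$$
V-optimality on a test set $\mathcal T$ is the case where the columns of $B$ are the unit vectors $e_v$, $v\in\mathcal T$. The survey criterion is the case where $B$ is the single column $\mathbf 1_{\mathcal T}$. In these cases $F$ is the function $R_\Delta$ of [1]. By (1), the gain from a further query $v\notin S$ is
$$
F(v\mid S):=F(S\cup\{v\})-F(S)=\frac{\|(\Sigma^SB)_{v*}\|^2}{\Sigma^S_{vv}}. \tag{2}
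$$

### 2.3 The subset selection problem

We are given a pool $\mathcal P\subseteq V$, costs $c_v>0$ and a budget $C$. A set $S\subseteq\mathcal P$ is *feasible* if $c(S):=\sum_{v\in S}c_v\le C$. Put
$$
\mathrm{OPT}=\max\{F(S):S\text{ feasible}\},\qquad \Gamma=\max_{v\in\mathcal P}F(\{v\}),
$$
with $\Gamma=0$ for an empty pool. *Unit costs* means that all $c_v=1$ and $C=k$ is an integer with $1\le k\le|\mathcal P|$. Running times refer to rational input and are measured in its bit length.

## 3 Soft Queries, Determinantal Rounding, and the 3/4 Bound

We assume only the following.

- $L$ is symmetric and positive definite, with nonpositive off-diagonal entries.
- $B\ge0$.

This includes the regularized Laplacians of [1], and the Laplacians of connected graphs with one node deleted. The assumptions are preserved when we delete nodes or increase diagonal entries of $L$.

### 3.1 Major results

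For $z\in[0,\infty)^V$, let $Z=\operatorname{diag}(z)$ and $\Sigma(z)=(L+Z)^{-1}$. This is the covariance after a *soft query* that observes each node $v$ with noise variance $1/z_v$. Define
$$
\Phi(z)=\operatorname{tr}\big(B^T(\Sigma-\Sigma(z))B\big),\qquad
r_v(z)=\frac{\|(\Sigma(z/2)B)_{v*}\|^2}{\Sigma(z)_{vv}},
$$
$$
p_v(z)=z_v\Sigma(z)_{vv},\qquad K(z)=\sum_vc_vp_v(z).
$$
Lemma 4 identifies $\Phi$, $p$ and $K$ as the expected value, the marginals and the expected cost of a random batch.

• *Comparison with soft queries (Lemma 3).* For every $z$ and every $O\subseteq V$,
$$
F(O)\le\frac43\Phi(z)+\big\langle r(z),\mathbf 1_O-p(z)\big\rangle. \tag{3}
$$
In particular, every random batch with marginals $p(z)$ has expected value at most $\frac43\Phi(z)$. For independent sampling, the corresponding correlation gap is $e/(e-1)$ [24].

• *The 3/4 bound (Theorem 1).* A deterministic polynomial-time algorithm returns a feasible set $S$ with
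$$
F(S)\ge\tfrac34\,\mathrm{OPT}. \tag{4}
$$
It enumerates five nodes and calls Algorithm 1.

• *Bounds for greedy selection (Theorems 2 and 3).* With unit costs, greedy selection attains at least $0.651\,\mathrm{OPT}$. Its worst-case ratio is at most $\sin^21<3/4$, so (4) requires a different algorithm.

> **Algorithm 1: Search and round.**
>
> *Input:* an instance and a rational $\varepsilon\in(0,1)$. Vectors are indexed by $\mathcal P$, and $z=0$ outside $\mathcal P$.
>
> 1. If $\Gamma=0$, return $\emptyset$. Otherwise set $\eta=\varepsilon/(10N)$ and $y=0$.
> 2. Repeat $\lfloor10N^2/\varepsilon^2\rfloor+1$ times:
>    - Find $z$ with $y/(1+\eta)\le p(z)\le y$ (Lemma 5).
>    - Replace $y$ by the Euclidean projection of $y+\eta\,r(z)/\Gamma$ onto $\mathcal Y=\{y\in[0,1]^{\mathcal P}:\langle c,y\rangle\le C\}$.
>    - Round each coordinate of $y$ down to a multiple of $\eta^2$.
> 3. Take the $z$ from step 2 with the largest $\Phi(z)$ and round it to a set (Lemma 7).

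### 3.2 Proofs

The first lemma collects known facts [1, 10, 11].

**Lemma 1.**

(a) $\Sigma^S\ge0$, and $(\Sigma_S)^{-1}\Sigma_{S*}\ge0$.

(b) The entries of $\Sigma^S$ and the gains $F(v\mid S)$ do not increase when $S$ grows or when a diagonal entry of $L$ increases. In particular, $F$ is monotone and submodular.

*Proof.* Let $U=V\setminus S$ and $\alpha=\lambda_{\max}(L_U)$. The matrix $I-L_U/\alpha$ is nonnegative and has spectrum in $[0,1)$, so the Neumann series gives $L_U^{-1}\ge0$. From $\Sigma L=I$ we get $(\Sigma_S)^{-1}\Sigma_{SU}=-L_{SU}L_U^{-1}\ge0$. This proves (a).

By (1) and (a), $\Sigma^S$ is entrywise nonincreasing in $S$. Its derivative with respect to $L_{ww}$ is $-\Sigma^S_{*w}\Sigma^S_{w*}\le0$. Finally, (2) reads $F(v\mid S)=\Sigma^S_{vv}\|B^Tq\|^2$, where
$$
q=\frac{\Sigma^S_{*v}}{\Sigma^S_{vv}}=e_v+\sum_{w\ne v}(-L_{wv})\,\Sigma^{S\cup\{v\}}_{*w}.
$$
Both $\Sigma^S_{vv}$ and $q$ are nonnegative and have the stated monotonicity. ∎

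**Lemma 2 (Splitting).** Suppose that $\Sigma=Q+X$ with $Q\succeq0$ and $X\ge0$, and that $\Sigma B=QY+H$. If numbers $r_v\ge0$ satisfy $\|H_{v*}\|^2\le r_vX_{vv}$ for all $v\in O$, then
$$
F(O)\le\operatorname{tr}(Y^TQY)+\sum_{v\in O}r_v.
$$

*Proof.* Let $M$ be $(\Sigma_O)^{-1}\Sigma_{O*}B$, padded with zero rows outside $O$. Lemma 1 gives $M\ge0$. By (1), both $\operatorname{tr}(M^T\Sigma B)$ and $\operatorname{tr}(M^T\Sigma M)$ equal $F(O)$. Hence
$$
F(O)=\operatorname{tr}(2M^TQY-M^TQM)+\operatorname{tr}(2M^TH-M^TXM).
$$
The first trace is at most $\operatorname{tr}(Y^TQY)$, because $Q\succeq0$. Since $M\ge0$ and $X\ge0$, dropping the off-diagonal entries of $X$ can only increase the second trace. It is therefore at most
$$
\sum_{v\in O}\Big(2\|M_{v*}\|\sqrt{r_vX_{vv}}-X_{vv}\|M_{v*}\|^2\Big)\le\sum_{v\in O}r_v.\qquad∎
$$

**Lemma 3 (Comparison).** Inequality (3) holds. Moreover, $0\le r_v(z)\le2F(\{v\})$.

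*Proof.* Put $D=L^{-1/2}ZL^{-1/2}\succeq0$ and $\tilde B=L^{-1/2}B$. Take
$$
X=\Sigma(z),\qquad Q=\Sigma-\Sigma(z)=L^{-1/2}D(I+D)^{-1}L^{-1/2},
$$
$$
H=\Sigma(z/2)B=2L^{-1/2}(2I+D)^{-1}\tilde B,\qquad Y=L^{1/2}(I+D)(2I+D)^{-1}\tilde B.
$$
Then $Q\succeq0$ and $QY+H=\Sigma B$, and $X\ge0$ by Lemma 1. So Lemma 2 applies with $r_v=r_v(z)$. Also
$$
\langle r(z),p(z)\rangle=\sum_vz_v\|H_{v*}\|^2=\operatorname{tr}(H^TZH).
$$
Therefore
$$
F(O)-\langle r(z),\mathbf 1_O-p(z)\rangle\le\operatorname{tr}(Y^TQY)+\operatorname{tr}(H^TZH)=\operatorname{tr}\big(\tilde B^Tf(D)\tilde B\big),
$$
where $f(t)=\dfrac{t(1+t)+4t}{(2+t)^2}$. On the other hand, $\Phi(z)=\operatorname{tr}(\tilde B^TD(I+D)^{-1}\tilde B)$. For $t\ge0$,
$$
\frac43\cdot\frac t{1+t}-f(t)=\frac{t(t-1)^2}{3(1+t)(2+t)^2}\ge0.
$$
Applying this to the eigenvalues of $D$ proves (3).

Since $L+Z\preceq2(L+Z/2)$, we have $\Sigma(z)_{vv}\ge\frac12\Sigma(z/2)_{vv}$. By (2), $r_v(z)$ is thus at most twice the gain of $v$ in the field with precision $L+Z/2$. That gain is at most $F(\{v\})$ by Lemma 1(b). ∎

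Write $z^S=\prod_{v\in S}z_v$. The next lemma is the known DPP identity (see [17, 18]).

**Lemma 4.** The formula
$$
\mu_z(S)=\frac{z^S\det L_{V\setminus S}}{\det(L+Z)} \tag{5}
$$
defines a probability distribution. For $S\sim\mu_z$ we have $\mathbb E\,\Sigma^S=\Sigma(z)$ and $\mathbb P(v\in S)=p_v(z)$. Hence $\mathbb EF(S)=\Phi(z)$ and $\mathbb Ec(S)=K(z)$.

*Proof.* The expansion $\det(L+Z)=\sum_Sz^S\det L_{V\setminus S}$ holds for every square matrix $L$, with the empty determinant equal to 1. Apply $\partial/\partial L_{uv}$ and divide by $\det(L+Z)$ to obtain the first identity. Use $z_v\,\partial/\partial z_v$ in the same way for the second. ∎

**Lemma 5 (Fitting marginals).** Given rational $y\in[0,1]^V$ and $\eta\in(0,1)$, one can find $z$, with the same support as $y$, such that $y/(1+\eta)\le p(z)\le y$. The time is polynomial in the input length and $1/\eta$.

*Proof.* Start from $z_v=y_v/\Sigma_{vv}$. While some $v$ has $p_v(z)<y_v/(1+\eta)$, multiply $z_v$ by $1+\eta$. The diagonal of $\Sigma(z)$ is nonincreasing in $z$, so $p(z)\le y$ holds initially and after every update.

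A positive definite matrix $M$ satisfies $(M^{-1})_{vv}\ge1/M_{vv}$. Thus $p_v(z)\ge z_v/(L_{vv}+z_v)$, and $v$ is updated only while $z_v<L_{vv}/\eta$. A node with $y_v>0$ is therefore updated at most $1+\log_{1+\eta}\big(L_{vv}\Sigma_{vv}/(\eta y_v)\big)$ times. This also bounds the bit length of $z$. ∎

**Lemma 6 (Search).** Step 2 of Algorithm 1 takes time polynomial in the input length and $1/\varepsilon$. The vector chosen in step 3 satisfies
$$
K(z)\le C,\qquad\Phi(z)\ge\tfrac34(\mathrm{OPT}-\varepsilon\Gamma).
$$

*Proof.* Every iterate has $p(z)\le y$ and $y\in\mathcal Y$, so $K(z)\le C$.

Let $O$ be optimal, and consider an iteration with $\frac43\Phi(z)<\mathrm{OPT}-\varepsilon\Gamma$. By Lemma 3, the vector $\hat r=r(z)/\Gamma$ has entries in $[0,2]$ and satisfies $\langle\hat r,\mathbf 1_O-p(z)\rangle>\varepsilon$. Since $0\le y_v-p_v(z)\le\eta$,
$$
\langle\hat r,\mathbf 1_O-y\rangle>\varepsilon-2N\eta.
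$$
Projection onto $\mathcal Y$ does not increase the distance to $\mathbf 1_O\in\mathcal Y$. Rounding down adds at most $2N\eta^2$ to its square. So the change in $\|y-\mathbf 1_O\|^2$ is at most
$$
-2\eta(\varepsilon-2N\eta)+4N\eta^2+2N\eta^2=-\eta\varepsilon.
$$
The squared distance starts at $|O|\le N$, and there are more than $N/(\eta\varepsilon)$ iterations. They cannot all be of this kind.

The grid keeps the bit length of $y$ polynomial. The projection of a vector $x$ is $x-\theta c$ clipped to $[0,1]$, for the least $\theta\ge0$ that meets the budget. It can be computed exactly by sorting breakpoints. ∎

**Lemma 7 (Rounding).** Given a rational $z$ supported on $\mathcal P$ with $K(z)\le C$, one can find in polynomial time a feasible set $S$ with $F(S)\ge\Phi(z)-\Gamma$. For unit costs one can achieve $F(S)\ge\Phi(z)$.

*Proof.* Divide the numerator and denominator of (5) by $\prod_v(1+z_v)$. This extends $\mu_z$, $\Phi$ and $K$ continuously to the compact cube $[0,\infty]^V$. If $A=\{v:z_v=\infty\}$, a sample consists of $A$ together with a sample of (5) for the matrix $L_{V\setminus A}$. By Lemma 1(b) and continuity, $\Phi$ is nondecreasing in each coordinate. Call $v$ *fractional* if $0<z_v<\infty$.

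*Two coordinates.* Take fractional nodes $i\ne j$, and let $(z_i,z_j)$ vary over the square $[0,\infty]^2$ with all other coordinates fixed. For $J\subseteq\{i,j\}$, let $\Phi_J$ and $K_J$ be the values at the corner that is $\infty$ on $J$ and $0$ on $\{i,j\}\setminus J$. They are the conditional expectations of $F(S)$ and $c(S)$ given $S\cap\{i,j\}=J$. Hence
$$
(\Phi,K)=\frac{\sum_J\omega_Jz^J\,(\Phi_J,K_J)}{\sum_J\omega_Jz^J} \tag{6}
$$
for constants $\omega_J>0$.

Let $E$ be the set of the other fractional nodes, and let $\tilde\Sigma$ refer to the field with precision $L+\sum_{v\in E}z_ve_ve_v^T$. Lemma 4 gives
$$
\Phi_J=R(\emptyset)-\operatorname{tr}(B^T\tilde\Sigma^{A\cup J}B),\qquad
K_J=c(A\cup J)+\sum_{v\in E}c_vz_v\tilde\Sigma^{A\cup J}_{vv}.
$$
Apply Lemma 1(b) to this field, with $B$ and with each $e_v$ in place of $B$. It shows that $\Phi_J$ is submodular in $J$ and that $K_J$ is supermodular in $J$.

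*Claim: the maximum of $\Phi$ over the part of the square where $K\le C$ is attained on the boundary of the square.*

Let $z^*$ be an interior maximizer. By (6), $K$ is linear-fractional in $z_i$, so $\partial_iK$ has constant sign as $z_i$ varies. If $\partial_iK(z^*)\le0$, setting $z_i=\infty$ gives a boundary maximizer. The same applies to $j$. We may thus assume that both partial derivatives are positive.

Near $z^*$, the level set of $K$ through $z^*$ is then a smooth, strictly decreasing curve of points with $K\le C$. Optimality along this curve gives $\nabla\Phi(z^*)=\lambda\nabla K(z^*)$. Here $\lambda\ge0$, since $\Phi$ is nondecreasing. Put
$$
\ell=\Phi(z^*)-\lambda K(z^*),\qquad d_J=\Phi_J-\lambda K_J-\ell.
$$
The numerator of $\Phi-\lambda K-\ell$ in (6) is affine in each variable, and it vanishes at $z^*$ together with its gradient. So for some $\kappa$,
$$
\sum_J\omega_Jd_Jz^J=\kappa\,(z_i-z_i^*)(z_j-z_j^*). \tag{7}
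$$

- If $\kappa>0$, comparing coefficients gives $d_\emptyset,d_{\{i,j\}}>0$ and $d_{\{i\}},d_{\{j\}}<0$. This contradicts the submodularity of $d_J$.
- If $\kappa<0$, then (7) is positive at nearby points of the level curve other than $z^*$. There $\Phi>\Phi(z^*)$, a contradiction.
- If $\kappa=0$, then $\Phi=\lambda K+\ell$ on the whole square. By (6), $K(z^*)$ is an average of the corner values. The boundary is connected, so it contains a point with $K=K(z^*)$. That point is a maximizer.

This proves the claim.

*The procedure.* Along each side of the square, $(\Phi,K)$ traces the segment between two corner values. A maximizer is therefore found among the four corners and, on each side where $K$ is not constant, the at most one point with $K=C$. Move to such a maximizer. This keeps $K\le C$, does not lower $\Phi$, and reduces the number of fractional nodes. Repeat while two fractional nodes remain.

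If one of $i,j$ stays fractional, use it in the next pair. Its new value then always solves a linear equation whose coefficients involve only the input and coordinates of the original $z$. So bit lengths remain polynomial.

If no fractional node remains, return $A$. Otherwise there is exactly one, say $v$, and $\mu_z$ is supported on $A$ and $A\cup\{v\}$. Then $c(A)<K\le C$ and
$$
\Phi\le F(A\cup\{v\})\le F(A)+\Gamma,
$$
so $A$ has the required value. For unit costs, $|A|<k$, and we return $A\cup\{v\}$ instead. ∎

**Theorem 1 (3/4 Bound).** For arbitrary costs, a deterministic polynomial-time algorithm returns a feasible set $S$ with $F(S)\ge\frac34\mathrm{OPT}$. For unit costs, a single run of Algorithm 1 already gives $F(S)\ge\frac34(1-\varepsilon)\mathrm{OPT}$.

*Proof.* The second statement follows from Lemmas 6 and 7, since $\Gamma\le\mathrm{OPT}$ for unit costs.

For the first, list every feasible set of at most five nodes as a candidate. For each feasible $A$ with $|A|=5$, also form the residual instance with precision $L_{V\setminus A}$, the corresponding rows of $B$, budget $C-c(A)$, and pool
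$$
\mathcal P_A=\{v\in\mathcal P\setminus A:F(v\mid A)\le F(A)/5\}.
$$
Its objective is $S\mapsto F(A\cup S)-F(A)$, and its largest singleton value is $\Gamma_A\le F(A)/5$. Run Algorithm 1 on it with $\varepsilon=1/3$, obtain $S_A$, and add $A\cup S_A$ to the candidates. Return the best candidate.

Let $O$ be optimal. We may assume $|O|>5$. Order $O$ greedily by gain, and let $A$ consist of its first five nodes. For $v\in O\setminus A$, submodularity shows that $F(v\mid A)$ is at most each of the first five gains, and hence at most $F(A)/5$. So $O\setminus A$ is feasible in the residual instance. Lemmas 6 and 7 give
$$
F(A\cup S_A)\ge F(A)+\frac34\Big(\mathrm{OPT}-F(A)-\frac{\Gamma_A}3\Big)-\Gamma_A
=\frac34\mathrm{OPT}+\frac{F(A)-5\Gamma_A}4\ge\frac34\mathrm{OPT}.\qquad∎
$$

## 4 Extension to the Greedy Method

The algorithm of Theorem 1 is much slower than greedy selection. Lemma 2 also improves the guarantee for the unmodified greedy method of [1].

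Assume unit costs. Let $s_1,\dots,s_k$ be the greedy choices, with ties broken arbitrarily. Put $S_j=\{s_1,\dots,s_j\}$ and $g_j=F(s_j\mid S_{j-1})$. Submodularity gives $g_1\ge\dots\ge g_k$, and shows that $S_k$ is optimal if $g_k=0$. We therefore assume $g_k>0$.

### 4.1 Comparing at a random step

The classical analysis uses $\mathrm{OPT}\le kg_t+F(S_{t-1})$. This is the case of a constant $\tau$ in the following lemma.

**Lemma 8.** Let $\tau$ be a random index in $\{1,\dots,k\}$, and put
$$
\gamma=\mathbb Eg_\tau,\qquad\Lambda_j=\mathbb P(\tau>j),\qquad
\pi_j=\frac{\mathbb E[g_\tau\mathbf 1_{\tau>j}]+\Lambda_j(1-\Lambda_j)g_j}{\gamma}.
$$
Then, with $0/0=0$,
$$
\mathrm{OPT}\le k\gamma+\sum_j\frac{\Lambda_j^2}{\pi_j}\,g_j.
$$

*Proof.* Let $a_j=\Sigma^{S_{j-1}}_{*s_j}\big/\big(\Sigma^{S_{j-1}}_{s_js_j}\big)^{1/2}$ and $\beta_j=B^Ta_j$. These vectors are nonnegative, $\|\beta_j\|^2=g_j$, and (1) gives
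$$
\Sigma^{S_{t-1}}=\Sigma^{S_k}+\sum_{j\ge t}a_ja_j^T.
$$
Since the gains are nonincreasing,
$$
\gamma(1-\pi_j)=\mathbb E[g_\tau\mathbf 1_{\tau\le j}]-\Lambda_j(1-\Lambda_j)g_j\ge0. \tag{8}
$$
Take
$$
Q=\sum_j\pi_ja_ja_j^T\succeq0,\qquad X=\Sigma^{S_k}+\sum_j(1-\pi_j)a_ja_j^T\ge0,\qquad H=\mathbb E[\Sigma^{S_{\tau-1}}]B.
$$
The $a_j$ are linearly independent, because $a_j(s_j)>0$ and $a_j(s_i)=0$ for $i<j$. So we can choose $Y$ with $a_j^TY=(\Lambda_j/\pi_j)\beta_j^T$ for all $j$. Then
$$
QY=\sum_j\Lambda_ja_j\beta_j^T=\Sigma B-H,\qquad\operatorname{tr}(Y^TQY)=\sum_j\Lambda_j^2g_j/\pi_j.
$$

Fix $v\in\mathcal P$. The row $H_{v*}$ is the mean of
$$
\xi=(\Sigma^{S_{\tau-1}}B)_{v*}=(\Sigma^{S_k}B)_{v*}+\sum_j\mathbf 1_{\tau\le j}\,a_j(v)\beta_j^T.
$$
The greedy rule and (2) give $\|\xi\|^2\le g_\tau\Sigma^{S_{\tau-1}}_{vv}$, where both sides vanish if $v\in S_{\tau-1}$. Thus
$$
\mathbb E\|\xi\|^2\le\gamma\,\Sigma^{S_k}_{vv}+\sum_j\mathbb E[g_\tau\mathbf 1_{\tau\le j}]\,a_j(v)^2.
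$$
The events $\{\tau\le j\}$ are nested, so their indicators have nonnegative covariances. The vectors $a_j(v)\beta_j$ have nonnegative inner products. Keeping only the diagonal terms of the variance gives
$$
\mathbb E\|\xi-\mathbb E\xi\|^2\ge\sum_j\Lambda_j(1-\Lambda_j)g_j\,a_j(v)^2.
$$
Subtracting and using (8), we get $\|H_{v*}\|^2\le\gamma X_{vv}$. Now apply Lemma 2 with $r_v=\gamma$. ∎

### 4.2 The bound

**Theorem 2 (Greedy Bound).** With unit costs, $\mathrm{OPT}\le1.535\,F(S_k)$. In particular, $F(S_k)\ge0.651\,\mathrm{OPT}$.

*Proof.* Let $u_j=1-j/k$ and $I_j=[u_j,u_j+1/k]$. Let $W$ be the continuous function on $[0,1]$ with $W(0)=0$ and slope $kg_j$ on $I_j$. Then $W(1)=F(S_k)$.

Choose $U\in(0,1]$ to minimize $W(u)/(ue^{2u/3})$. A minimizer exists because this function decreases on $(0,1/k]$. For $0<x\le1$, this choice gives
$$
W(U)\le Ue^{-2(1-U)/3}\,W(1),\qquad
\log\frac{W(U)}{W(Ux)}\le-\log x+\frac{2U}3(1-x). \tag{9}
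$$

Let $\tau$ be the index of the interval containing a uniform random point of $(0,U)$. Then $k\gamma=W(U)/U$. If $u_j\ge U$, then $\Lambda_j=\pi_j=1$. Otherwise
$$
\Lambda_j=\frac{u_j}U,\qquad\pi_j=\frac{W(u_j)+u_j(1-u_j/U)\,kg_j}{W(U)}.
$$
On $I_j$, with $W'=kg_j$, define $h(u)=1$ for $u\ge U$ and
$$
h(u)=\frac{W(U)}{U^2}\left[\frac{W(u)}{u^2}+\Big(\frac1u-\frac1U\Big)W'\right]^{-1}\qquad(0<u\le U).
$$
The two definitions agree at $U$. The bracket has derivative $-2W(u)/u^3<0$, so $h$ is nondecreasing on $I_j$. Moreover $h(u_j)=\Lambda_j^2/\pi_j$ for $j<k$, and $\Lambda_k=0$. The sum in Lemma 8 is therefore at most $\int_0^1hW'\,du$. Substituting $u=Ux$ on $(0,U)$ yields
$$
\mathrm{OPT}\le W(1)+W(U)\Big(\frac1U-1+J\Big),\qquad
J=\int_0^1\frac{x^2\ell(x)}{1+x(1-x)\ell(x)}\,dx, \tag{10}
$$
where $\ell(x)=\frac d{dx}\log W(Ux)$.

For $a,b>0$ and any $\theta$, we have $\frac1{a+b}\le\frac{\theta^2}a+\frac{(1-\theta)^2}b$. Take $a=1$, $b=x(1-x)\ell(x)$ and $\theta=(1+x^2)/2$. The integrand of $J$ is then at most
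$$
m(x)\ell(x)+\tfrac14x(1-x)(1+x)^2,\qquad m(x)=\tfrac14x^2(1+x^2)^2.
$$
The second term integrates to $23/240$. For the first, integrate by parts and use (9) and $m'\ge0$:
$$
\int_0^1m\ell\,dx=\int_0^1m'(x)\log\frac{W(U)}{W(Ux)}\,dx
\le\int_0^1\frac{m(x)}x\,dx+\frac{2U}3\int_0^1m\,dx=\frac7{24}+\frac{46}{315}U.
$$
Hence $J\le0.3875+0.1475\,U$. With $s=1-U$, inequalities (9) and (10) give
$$
\frac{\mathrm{OPT}}{W(1)}-1\le e^{-2s/3}\big(0.535+0.3175s+0.1475s^2\big).
$$
The right side is at most $0.535$, because $0.535\,e^{2s/3}\ge0.535+0.35s+0.118s^2$ and $0\le s\le1$. ∎

## 5 Worst-Case Examples

### 5.1 Greedy selection does not reach 3/4

**Theorem 3.** For every $\varepsilon>0$ there is a unit-cost instance on which greedy selection attains at most $(\sin^21+\varepsilon)\mathrm{OPT}$. Its precision matrix is a regularized Laplacian of a connected graph. It has one test node, so the two criteria coincide, and the pool consists of all other nodes.

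*Proof.* On $[0,1]$ define
$$
\rho(u)=\frac1{1+\tan u-u},\qquad w(u)=\rho(u)\tan u\in[0,1],\qquad b(u)=(1-w(u))\sec u.
$$
Differentiation gives
$$
\rho'=-w^2,\qquad(\rho\sec)'=wb,\qquad(\rho\sec^2)'=\sec^2-b^2. \tag{11}
$$

We first build an instance with a general column $B\ge0$. Fix a small $\delta>0$ and a large $k$, and put $w_j=w(j/k)$ and $b_j=b(j/k)+\delta$. The nodes are $O=\{o_1,\dots,o_k\}$ and $S=\{s_1,\dots,s_k\}$, and the budget is $k$. The symmetric matrix $L$ has unit diagonal, entries $L_{o_is_j}=-w_j/k$, and zeros elsewhere. The column $B$ equals $1-\delta$ on $O$ and $b_j$ at $s_j$.

Suppose the unqueried nodes are $O$ and $\{s_j:j\in J\}$. Put
$$
\rho_J=1-\frac1k\sum_{j\in J}w_j^2,\qquad
\phi_J=\frac1{\rho_J}\Big(1-\delta+\frac1k\sum_{j\in J}w_jb_j\Big).
$$
By (11), $\rho_J\ge\rho(1)-O(1/k)>0$. The Schur complement on $O$ is $I-\frac{1-\rho_J}k\mathbf 1\mathbf 1^T$. It follows that $L$ is positive definite and that every unqueried node has variance $1+O(1/k)$. The product of the conditional covariance with $B$ equals $\phi_J$ on $O$ and $b_j+w_j\phi_J$ at $s_j$. These entries are nonnegative and uniformly bounded.

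Let $J\ne\emptyset$, $j=\max J$ and $u=j/k$. Riemann sums and (11) give
$$
\phi_J\le\phi_{\{1,\dots,j\}}\le\frac{1+\int_0^uwb}{\rho(u)}+O(1/k)=\sec u+O(1/k).
$$
Consequently
$$
(b_j+w_j\phi_J)-\phi_J=\delta+(1-w_j)(\sec u-\phi_J)\ge\delta-O(1/k).
$$
By (2), for large $k$ the node $s_j$ has strictly larger gain than every node of $O$. So greedy selection never enters $O$, and it returns $S$.

Write $[k]=\{1,\dots,k\}$. Then
$$
R(\emptyset)=\sum_jb_j^2+k\rho_{[k]}\phi_{[k]}^2,\qquad R(O)=\sum_jb_j^2,\qquad R(S)=k(1-\delta)^2.
$$
Let $k\to\infty$ and then $\delta\to0$. By (11),
$$
\frac{F(O)}k\to\rho(1)\sec^21=\frac1{\sin1\cos1},\qquad
\frac{F(S)}k\to\int_0^1b^2+\rho(1)\sec^21-1=\tan1.
$$
Thus $F(S)/F(O)\to\sin^21$.

To obtain the stated form, add a test node outside the pool and use the precision matrix
$$
L'=\begin{pmatrix}L&-\zeta B\\-\zeta B^T&1\end{pmatrix}
$$
for small $\zeta>0$. The new risk is $1/(1-\zeta^2R)$, an increasing function of $R$. So the greedy choices are unchanged, and ratios of risk reductions converge to the old ones as $\zeta\to0$.

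Finally, let $d=(L')^{-1}\mathbf 1$, which has positive entries. Replacing $L'$ by $\operatorname{diag}(d)L'\operatorname{diag}(d)$ multiplies the risk by a constant. The new matrix has row sums $d_v>0$, so it is a regularized Laplacian. ∎

### 5.2 The constant in the comparison is sharp

Take a star with $n$ leaves and edge weights 2, and add 1 to the diagonal entry of the center in its Laplacian. Let the center be the only test node. Every leaf $v$ has $F(\{v\})=2/3$.

Set $z=1/n$ on the leaves and $z=0$ at the center. As $n\to\infty$, the variance under $\Sigma(z)$ tends to $1/2$ at the center and to $1$ at each leaf. Hence $\Phi(z)\to1/2$ and $\sum_vp_v(z)\to1$. The values $r_v(z)$ on the leaves are equal and bounded, so for $O=\{v\}$ the linear term of (3) tends to zero. The factor $4/3$ in (3) therefore cannot be lowered.

### 5.3 There is no approximation scheme

The following is a quantitative form of the NP-hardness reduction in [9].

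**Proposition 1.** Unless P = NP, the problem has no polynomial-time approximation scheme, even with unit costs, $B=I$ and $\mathcal P=V$.

*Proof.* Minimum vertex cover in cubic graphs has no such scheme unless P = NP [25], and components can be treated separately. Let $A$ be the adjacency matrix of a connected cubic graph, and take $L=4I-A$. If $S$ leaves $e(S)$ edges uncovered, the Neumann series gives
$$
R(S)\ge\frac{N-|S|}4+\frac{e(S)}{32},
$$
with equality when $e(S)=0$. Also $\mathrm{OPT}\le R(\emptyset)\le N$.

Try every budget $k$. When $k$ is the minimum cover size, we have $k\ge N/2$, and a $(1-\varepsilon)$-approximate set has $e(S)\le32\varepsilon N$. Adding one endpoint of each uncovered edge gives a cover of size at most $(1+64\varepsilon)k$. ∎

## 6 Conclusion

For both V-optimality and the survey criterion, a deterministic polynomial-time algorithm attains $3/4$ of the optimal risk reduction on any GRF, under any costs (Theorem 1). This improves the ratio $1-1/e$ of [1]. With unit costs, greedy selection also exceeds $1-1/e$ by a fixed amount (Theorem 2), although it does not reach $3/4$ (Theorem 3).

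Two constants remain undetermined. The best polynomial-time ratio is at least $3/4$ and, unless P = NP, less than 1. The exact worst-case ratio of greedy selection with unit costs lies in $[0.651,\sin^21]$.
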